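# Loss-based inference of multicast meshes by convex optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Loss-based topology inference usually relies on each receiver having a single route from the source. Many multicast systems instead forward packets over a mesh with cycles. We study meshes whose links are symmetric and lose packets independently, and in which every receiver both forwards probes and reports which ones it got. There is one fixed source and no timing information. We prove that the log-likelihood is concave in suitably chosen link weights, and we bound its curvature from below. An approximate maximum likelihood mesh, over all topologies, can therefore be found in randomized polynomial time.

Suppose that the total link weight at each node is bounded and that each of the $n$ receivers gets a constant fraction of the probes. Then $O(n^2\log n)$ probes determine every link's success probability to any fixed accuracy, and $O(\log^4 n)$ probes do so for all but $\gamma n$ pairs of receivers, for any fixed $\gamma>0$. Neither bound restricts degrees or cycles. If the success probabilities of the links are also bounded below, a second algorithm finds the exact topology from $O(\log n)$ probes. Hidden routers are not covered.

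## 1 Introduction

Wireless and peer-to-peer multicast protocols often obtain reliability through redundancy [12]. Each node passes a new packet to all of its neighbours, so a receiver gets the packet if any one of many routes survives. Managing such a system requires knowing which links exist and how good they are. The cheapest available measurement is the list of probe packets that each receiver got.

For trees, this measurement is known to suffice. Datta [6] gives a top-down algorithm with sample complexity $O(\epsilon^{-2}\ln(n/\delta))$ when every receiver gets a constant fraction of the probes. He also points out that maximum likelihood methods come without a closed-form bound on the number of probes.

A mesh is harder for two reasons. First, losses shared by two receivers no longer measure a shared path. Second, the data do not say in which direction a link was crossed, and the direction changes from probe to probe. Even the likelihood of a single observation is a network reliability, which is #P-hard to compute [17].

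We show that maximum likelihood inference of a symmetric mesh without hidden routers is nevertheless a convex problem, and we give closed-form bounds on its sample complexity.

### 1.1 Previous work

Loss-based inference of trees was introduced in [18] and made rigorous in [5]. The papers [15, 19] treat arbitrary routing matrices, but each measurement still follows one fixed route.

Our model is also the independent cascade model of an epidemic. When infection *times* are observed, likelihood maximization is convex and separates over the nodes [13, 14]. We use the parametrization of [14].

The closest work without times is by Amin, Heidari and Kearns [1], who learn trees, and by Hoffmann and Caramanis [11], who learn trees and graphs of bounded degree. In both papers the origin of the cascade varies over the nodes, whereas a multicast has one origin. We know of no earlier guarantee for general graphs when the origin is fixed and only the final set is seen.

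Log-concavity of network reliability in our parametrization can also be derived from the theory of Lorentzian, or completely log-concave, polynomials [2, 3]. Our induction over contracted graphs is in the spirit of that work. The new ingredient is a quantitative lower bound on the curvature, which inference requires.

We use the reliability approximation scheme of Guo and Jerrum [9]. Our passage from two hypotheses to maximum likelihood is the standard covering argument [8], with Maurey's random rounding [16]. The search over small conditioning sets in our second algorithm follows the idea of [4].

### 1.2 Our contributions

All results are for the model of Section 2. There, $\lambda$ bounds the total link weight at a node, and each receiver gets a probe with probability at least $q$.

**Convexity:** The log-likelihood is concave over all meshes at once, with an explicit curvature bound (Theorem 2). It can be approximately maximized in randomized polynomial time (Theorem 7).

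**A separation bound independent of the network size:** Changing one link weight by $\epsilon$ is detectable with $O(e^{4\lambda}/(q\epsilon^2))$ probes, however the other weights are altered within the bound $\lambda$ (Theorem 3 and Corollary 4). In particular, every connected mesh is identifiable.

**Analysis of the sample complexity:** Fix $\lambda,q,\epsilon,\gamma$ and the failure probability. Maximum likelihood estimates all weights to within $\epsilon$ from $O(n^2\log n)$ probes. It estimates all but $\gamma n$ of the weights between receivers from $O(\log^4n)$ probes (Theorem 5).

**Exact topology from logarithmically many probes:** If every link has weight at least $\epsilon$, then $O(\log n)$ probes determine the topology (Theorem 6). This result needs the bound $\lambda$ only at the receivers, and in that setting the order $\log n$ is optimal (Theorem 1).

## 2 Our model and problem description

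**The network model.** The node set $V$ consists of a source $s$ and $n\ge2$ receivers. Every unordered pair $b=\{u,v\}$ has a weight $w_b=w_{uv}\ge0$, and pairs of positive weight are *links*. The *load* of a node is the total weight of the pairs containing it. Let $\mathcal W_\lambda$ be the set of weight vectors with all loads at most $\lambda$. We write $w(A)$ for the total weight inside $A$, and $w(A,A')$ for the total weight between disjoint sets $A$ and $A'$.

**The packet loss model.** When a node first gets a probe, it sends the probe once on each of its links. A transmission on $b$ succeeds with probability $p_b=1-e^{-w_b}$, independently of all other transmissions. We observe only the set $C\ni s$ of nodes that got the probe.

Only the first transmission on a pair can inform a new node. Hence $C$ is distributed as the component of $s$ when each pair $b$ is independently *open* with probability $p_b$. Let $\mathrm{Rel}_A(w)$ be the probability that the open pairs inside $A$ connect $A$. For $A\ni s$,

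$$P_w(A):=\Pr(C=A)=\mathrm{Rel}_A(w)\,e^{-w(A,V\setminus A)}.\tag{1}$$

Reliability is increasing in $w$, so

$$w'\ge w\quad\text{implies}\quad P_{w'}(A)\ge P_w(A)\,e^{-\|w'-w\|_1}.\tag{2}$$

Given $m$ independent observations $C_1,\dots,C_m$, the log-likelihood is $L(w)=\sum_i\ln P_w(C_i)$.

Identifiability needs both symmetry and the absence of hidden routers. Take any positively correlated law of full support on two receivers $u,v$. It is produced by links from $s$ together with a one-way link from $u$ to $v$. It is also produced with a one-way link from $v$ to $u$, and by a tree with one hidden router.

### 2.1 Mesh estimation vs. link weight estimation

As in [6], we distinguish finding the set of links from estimating their weights. An error of $\epsilon$ in $w_b$ gives an error of at most $\epsilon$ in $p_b$. If all links have weight greater than $2\epsilon$, thresholding such estimates at $\epsilon$ gives the topology.

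### 2.2 Reliability of topology inference

The accuracy is $\epsilon\in(0,1]$ and the permitted failure probability is $\delta\in(0,1/2]$. We assume that $\Pr(v\in C)\ge q>0$ for every receiver $v$. Constants in $O(\cdot)$ are absolute from here on.

## 3 Topology inference of multicast meshes

### 3.1 A maximum likelihood algorithm

Algorithm ML treats every pair as a possible link, so it never searches over topologies.

1. Let $h=1/(2mn^2)$ and $\mathcal K=\{x\in\mathcal W_{\lambda+1}:x_b\ge h\text{ for all }b\}$.
2. By projected gradient ascent, find $\hat w\in\mathcal K$ with $L(\hat w)\ge\max_{\mathcal K}L-1/2$.

If the true vector $w$ lies in $\mathcal W_\lambda$, then adding $h$ to each weight gives a point of $\mathcal K$. By (2), the output satisfies

$$\hat w\in\mathcal W_{\lambda+1},\qquad L(\hat w)\ge L(w)-1.\tag{3}$$

Our statistical bounds use only (3). They therefore also hold for an exact maximizer of $L$ over $\mathcal W_\lambda$.

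### 3.2 A local algorithm

Algorithm LOCAL is for meshes in which every link has weight at least $\epsilon$ and every receiver has at most $d$ links. One may always take $d=\lfloor\lambda/\epsilon\rfloor$.

Call a set of nodes *dark* if it is disjoint from $C$. Fix receivers $u,v$. For a set $S$ and a node $x$, both avoiding $u$ and $v$, and for $I\subseteq\{u,v\}$, define

$$\psi(S)=\Pr(S\text{ dark},\ C\cap\{u,v\}\ne\emptyset),$$

$$\pi_I(S,x)=\Pr(S\text{ dark},\ x\in C,\ C\cap\{u,v\}=I),$$

and $D(S,x)=\pi_{uv}\pi_\emptyset-\pi_u\pi_v$. A hat denotes the value computed from observed frequencies. Put

$$\beta=\frac{\epsilon}{4d}e^{-4d\lambda},\qquad\zeta=\frac{\beta^6q^2}{16}.$$

1. Declare $\{s,v\}$ a link if, for every set $S$ of at most $d$ receivers other than $v$, some probe reached $v$ while $S$ was dark.
2. Declare a pair of receivers $\{u,v\}$ a link unless there are a node $x$ and a set $S$ with $|S|\le2d$ such that
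   - (a) $\hat\psi(S)\ge3\beta q/4$;
   - (b) $\hat\psi(S\cup\{x\})=0$;
   - (c) $\hat D(S',x)\le\zeta/2$ for all $S'\supseteq S$ with $|S'|\le4d$.

## 4 Analytical results

### 4.1 Lower bounds

**Theorem 1** *Let $\lambda\ge2$. Consider meshes in which each link has weight at least $\epsilon$, and each receiver has at most two links, load at most $\lambda$, and reception probability at least $1/2$. Any algorithm that finds the topology of every such mesh with failure probability at most $\delta$ needs*

$$m\ge\frac{e^{\lambda-1}}{4\epsilon^2}\ln\frac{n}{24\delta}.$$

**Proof:** We use independent copies of a small network, as in [6]. Join every receiver to $s$ with weight $\lambda-1$, and put $\theta=e^{1-\lambda}$. Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of receivers. Give each pair a link of weight $\epsilon$, or no link, according to a fair coin.

With $p=1-e^{-\epsilon}$, the link moves probability $\theta(1-\theta)p$ from each one-receiver outcome to the two-receiver outcome. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is

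$$2\theta(1-\theta)p^2+4\theta^2p^2\le4\theta\epsilon^2.$$

By the Bretagnolle–Huber inequality [20], the best decision for one pair is wrong with probability at least $r=\frac14e^{-4m\theta\epsilon^2}$. The pairs are independent, so $e^{-2\delta}\le1-\delta\le e^{-rn/3}$. Solving for $m$ gives the bound. ■

### 4.2 Upper bounds for two meshes

A *matching* will mean a family of disjoint pairs of receivers. Define

$$f_A(w)=e^{w(A)}\mathrm{Rel}_A(w)=\sum_{S\text{ connects }A}\ \prod_{b\in S}(e^{w_b}-1),$$

where $S$ ranges over sets of pairs inside $A$. If $f_A(w)>0$ and $B\subset A$ is a pair of receivers, put

$$\kappa_B(A,w)=\frac{f_{A\setminus B}(w)}{f_A(w)}\left(1-e^{-w(B,A\setminus B)}\right).$$

Put $\kappa_B(A,w)=0$ if $B\not\subset A$.

**Theorem 2** *For every $A\ni s$, the function $\ln P_w(A)$ is concave on $w\ge0$. Moreover, if $P_w(A)>0$, then every matching $\mathcal M$ and every real vector $\Delta$ indexed by pairs satisfy*

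$$-\Delta^{\mathsf T}\,\nabla^2\ln P_w(A)\,\Delta\ \ge\ \frac12\sum_{B\in\mathcal M}\kappa_B(A,w)\,\Delta_B^2.\tag{4}$$

The proof is in Appendix A. The right side of (4) involves no coordinate of $\Delta$ outside $\mathcal M$. Thus no change elsewhere in the mesh can cancel this curvature.

Let $T_{\mathcal M}(A)$ be the number of pairs of $\mathcal M$ that meet $A$.

**Theorem 3** *Let $w,w'\in\mathcal W_\Lambda$ and $c=\epsilon^2e^{-4\Lambda}/64$.*

*(a) If $|w_B-w'_B|\ge\epsilon$ for every $B$ in a matching $\mathcal M$, then*

$$\sum_A\sqrt{P_w(A)P_{w'}(A)}\;e^{cT_{\mathcal M}(A)}\le1.$$

*(b) If $|w_{sv}-w'_{sv}|\ge\epsilon$ for some receiver $v$, then $\sum_A\sqrt{P_w(A)P_{w'}(A)}\le e^{-c}$.*

**Proof:** Let $w_t=(1-t)w+tw'$.

(a) We need only sum over sets $A$ with $P_w(A)P_{w'}(A)>0$. For these, $g_A(t)=\ln P_{w_t}(A)$ is finite, smooth and concave on $[0,1]$. By (4),

$$-g_A''(t)\ge\frac{\epsilon^2}2\sum_{B\in\mathcal M}\kappa_B(A,w_t).$$

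For $t\in[\frac14,\frac34]$, each pair of $\mathcal M$ has weight at least $\epsilon/4$ under $w_t$, and hence success probability at least $\epsilon/8$. Lemma 10 with $\eta=\epsilon^2e^{-2\Lambda}/32$ therefore gives

$$\sum_A\exp\left(g_A(t)+\tfrac1{16}g_A''(t)+cT_{\mathcal M}(A)\right)\le1.$$

Average this over $t\in[\frac14,\frac34]$, and move the average inside the exponential by Jensen's inequality. By concavity, the average of $g_A+g_A''/16$ is at least

$$\tfrac12\left[g_A(\tfrac14)-\tfrac14g_A'(\tfrac14)\right]+\tfrac12\left[g_A(\tfrac34)+\tfrac14g_A'(\tfrac34)\right].$$

A concave function lies below its tangents, so this is at least $\frac12(g_A(0)+g_A(1))$. This proves (a).

(b) By concavity, $\sqrt{P_w(A)P_{w'}(A)}\le P_{w_{1/2}}(A)$ for every $A$. We bound the deficit at $A=\{s,v\}$. Put $x=e^{-w_{sv}/2}$ and $y=e^{-w'_{sv}/2}$. Since $(1-xy)^2-(1-x^2)(1-y^2)=(x-y)^2$,

$$(1-xy)-\sqrt{(1-x^2)(1-y^2)}\ \ge\ \frac{(x-y)^2}2\ \ge\ \frac{xy\,\epsilon^2}8.$$

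By (1), the deficit is the left side multiplied by $e^{-w_{1/2}(A,V\setminus A)}$. It is therefore at least $e^{-2\Lambda}\epsilon^2/8\ge c$, and the sum is at most $1-c$. ■

In particular, if the links of $w$ form a connected graph, then $P_w=P_{w'}$ implies $w=w'$.

Let $\mathcal G$ be the event that every receiver gets at least $qm/2$ of the probes. By the Chernoff bound, $\Pr(\mathcal G^c)\le ne^{-qm/8}$.

**Corollary 4** *Let the probes be drawn from $P_w$. Put $k=|\mathcal M|$ in case (a) of Theorem 3, and $k=1$ in case (b). For every $r\ge0$,*

$$\Pr\big(\mathcal G\text{ and }L(w')\ge L(w)-r\big)\le\exp\left(\frac r2-\frac{cqmk}2\right).$$

**Proof:** In case (a), the variable $\exp\big(\frac12(L(w')-L(w))+c\sum_iT_{\mathcal M}(C_i)\big)$ has mean at most 1. On $\mathcal G$ we have $\sum_iT_{\mathcal M}(C_i)\ge qmk/2$. In case (b), $\exp\big(\frac12(L(w')-L(w))+cm\big)$ has mean at most 1. Apply Markov's inequality in each case. ■

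### 4.3 Upper bounds for algorithm ML

**Theorem 5** *Let $w\in\mathcal W_\lambda$, and let every receiver have reception probability at least $q$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\hat w$ satisfying (3).*

*(a) Every pair $b$ has $|\hat w_b-w_b|\le\epsilon$, once $m$ exceeds a threshold of size*

$$O\left(\frac{e^{4\lambda}}{q\epsilon^2}\left(n^2\ln\frac{ne^\lambda}{q\epsilon}+\ln\frac1\delta\right)\right).$$

*(b) Let $0<\gamma\le1$. At most $\gamma n$ pairs of receivers have $|\hat w_b-w_b|>\epsilon$, once $m$ exceeds a threshold of size*

$$\left(\frac{2e^\lambda}{q\epsilon\gamma}\right)^{O(1)}\left(\ln^4n+\ln\frac1\delta\right).$$

**Proof:** Put $\Lambda=\lambda+3$. We apply Corollary 4 with accuracy $\epsilon/2$, so that $c=\epsilon^2e^{-4\Lambda}/256$.

(a) Round each coordinate of $\hat w$ up to a multiple of $h_0=cq/(2n^2)$. The result $\tilde w$ belongs to a fixed subset of $\mathcal W_\Lambda$ with at most $(1+\Lambda/h_0)^{n^2}$ elements. By (2) and (3), $L(\tilde w)\ge L(w)-1-cqm/2$.

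If $\hat w$ has an error greater than $\epsilon$, then $\tilde w$ has an error of at least $\epsilon/2$. Corollary 4 and a union bound show that the failure probability is at most

$$ne^{-qm/8}+(1+\Lambda/h_0)^{n^2}e^{1/2-cqm/4}.$$

This is at most $\delta$ when $m\ge\frac4{cq}\big(n^2\ln(1+\Lambda/h_0)+\ln(4/\delta)\big)$.

(b) Put $\phi=cq\gamma\epsilon/(32\Lambda)$, and take $\ell$, $K$ and $\mathcal N$ from Lemma 11. That lemma gives $\tilde w\in\mathcal N$ with $\|\tilde w-\hat w\|_\infty\le\epsilon/2$ and $L(\tilde w)\ge L(w)-1-3\phi mn$.

Suppose that more than $\gamma n$ pairs of receivers have error greater than $\epsilon$. By the load bounds, each node is in at most $2\Lambda/\epsilon$ of these pairs. They therefore contain a matching of size $k\ge\gamma n\epsilon/(4\Lambda)$, on which $\tilde w$ and $w$ differ by at least $\epsilon/2$.

For each element of $\mathcal N$ that admits such a matching, fix one. Since $cqmk/2\ge4\phi mn$, Corollary 4 bounds the failure probability by

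$$ne^{-qm/8}+\exp\left(2\ell K\Lambda n+\tfrac12-\tfrac52\phi mn\right).$$

This is at most $\delta$ when $m\ge\big(2\ell K\Lambda+\ln(4/\delta)\big)/\phi$. That threshold is $O\big(\Lambda^2\phi^{-5}\ln^4(en/\phi)+\phi^{-1}\ln(1/\delta)\big)$, which has the stated form. ■

### 4.4 Upper bounds for algorithm LOCAL

**Theorem 6** *Suppose that each link has weight at least $\epsilon$, and that each receiver has at most $d$ links, load at most $\lambda$, and reception probability at least $q$. Then LOCAL finds the topology with probability at least $1-\delta$, using*

$$O\left(\frac{d^{13}e^{48d\lambda}}{q^4\epsilon^{12}}\ln\frac n\delta\right)$$

*probes.*

**Proof:** The algorithm uses the frequencies of $n^{O(d)}$ events. By Hoeffding's inequality [10], $O(\zeta^{-2}d\ln(n/\delta))$ probes make all of them accurate to within $\zeta/10$, with probability at least $1-\delta$. This is the stated number of probes. Assume this accuracy holds. Then $|\hat D-D|\le2\zeta/5$.

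*Links at the source.* If $\{s,v\}$ is a link, each event in step 1 has probability at least $\frac\epsilon2e^{-d\lambda}>\zeta/10$, so it is observed. Otherwise, the event is impossible when $S$ is the set of neighbours of $v$.

Now fix receivers $u,v$. Let $N$ be the set of other nodes linked to $u$ or $v$, so that $|N|\le2d$. We need two facts.

*Fact 1. If $|S|\le2d$ and $\psi(S)>0$, there is $y\in N$ such that $S_y=S\cup(N\setminus\{y\})$ satisfies $\psi(S_y)\ge\beta\psi(S)$.*

Let $E_y$ be the event that some open path from $s$ to $y$ avoids $S_y\cup\{u,v\}$. On the event defining $\psi(S)$, some $E_y$ occurs: take the first node of $N$ on an open path from $s$ to $\{u,v\}$. Hence $\Pr(E_y)\ge\psi(S)/(2d)$ for some $y$. In particular, $s\notin S_y$.

With probability at least $\frac\epsilon2e^{-4d\lambda}$, all pairs meeting $S_y$ are closed and a link from $y$ to $\{u,v\}$ is open. This event is independent of $E_y$, which proves Fact 1.

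*Fact 2. Let $y\in N$ and $S'\supseteq N\setminus\{y\}$. If $w_{uv}=0$, then $D(S',y)=0$. If $w_{uv}>0$, then every $x$ satisfies*

$$D(S',x)\ge\beta^2\big(\psi(S')-\psi(S'\cup\{x\})\big)^2.$$

Write $t_1=w_{uy}$, $t_2=w_{vy}$, $t_3=w_{uv}$ and $p_i=1-e^{-t_i}$. Let $\alpha_1$ and $\alpha_2$ be the total weights from $u$ and from $v$ to $N\setminus\{y\}$. Let $Z$ be the probability, in the mesh with $u,v$ removed, that $S'$ is dark and both $x$ and $y$ are reached.

When $S'$ is dark, a probe can enter $\{u,v\}$ only from $y$, and it cannot leave towards any other node. Thus $\pi_I(S',x)=Z\omega_I$ for $I\ne\emptyset$. Also $\pi_\emptyset(S',x)\ge Z\omega_\emptyset$, with equality when $x=y$. Here

$$\omega_\emptyset=e^{-t_1-t_2},\qquad\omega_u=p_1e^{-t_2-t_3-\alpha_1},\qquad\omega_v=p_2e^{-t_1-t_3-\alpha_2},$$

$$\omega_{uv}=\big(p_3(1-e^{-t_1-t_2})+e^{-t_3}p_1p_2\big)e^{-\alpha_1-\alpha_2}.$$

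These are probabilities of disjoint events, so $Z\ge\sum_{I\neq\emptyset}\pi_I=\psi(S')-\psi(S'\cup\{x\})$. Finally,

$$\omega_{uv}\omega_\emptyset-\omega_u\omega_v=e^{-t_1-t_2-\alpha_1-\alpha_2}\,p_3\big(1-e^{-t_1-t_2}+e^{-t_3}p_1p_2\big).$$

This is zero if $t_3=0$, and at least $e^{-2\lambda}\epsilon^2/4\ge\beta^2$ otherwise. Fact 2 follows.

*If $\{u,v\}$ is not a link,* apply Fact 1 to the empty set, using $\psi(\emptyset)\ge q$. The choice $S=N\setminus\{y\}$, $x=y$ passes (a) and (b). It passes (c) by Fact 2.

*If $\{u,v\}$ is a link,* suppose that $S,x$ pass (a) and (b). Then $\psi(S)\ge\beta q/2$ and $\psi(S\cup\{x\})\le\beta^2q/4$. Fact 1 gives $y$ with $\psi(S_y)\ge\beta^2q/2$. Since $\psi(S_y\cup\{x\})\le\psi(S\cup\{x\})$, Fact 2 gives $D(S_y,x)\ge\zeta$. Hence (c) fails. ■

### 4.5 Running time

LOCAL takes time $mn^{O(d)}$. For ML we use the following theorem of Guo and Jerrum [9]. The probability that a connected graph with independent link failures stays connected can be estimated within a factor $1\pm\xi$, with probability at least $3/4$. The expected time is polynomial in the graph size, in $1/\xi$, and in the inverse of the least success probability.

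**Theorem 7** *Algorithm ML can be carried out, with probability at least $1-\delta$, in time polynomial in $n$, $m$, $\lambda$ and $\ln(1/\delta)$.*

**Proof:** Let $A$ be an observed set. The derivative $\partial_b\ln P_x(A)$ is $0$ if $b$ misses $A$, and $-1$ if $b$ has one end in $A$. If $b\subseteq A$ it is $R_b-1$, where $R_b$ is the reliability of $A$ with $b$ contracted, divided by $\mathrm{Rel}_A(x)$.

On $\mathcal K$ we have $1\le R_b\le1/p_b\le2/h$. Thus $L$ is concave, by Theorem 2, and has a polynomially bounded gradient on an explicit polytope of polynomial diameter. Projected gradient ascent with averaging reaches additive error $1/2$ in polynomially many steps, given gradients of inverse polynomial accuracy. All success probabilities on $\mathcal K$ are at least $h/2$, so the Guo–Jerrum algorithm supplies such gradients. Taking medians of repeated runs makes the total failure probability at most $\delta$. ■

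## 5 Discussion

For symmetric meshes in which every node reports, unique routes are not needed for loss-based inference. The topology can be treated as part of one concave optimization problem, and the number of probes it needs has a closed-form bound.

Our bounds are not tight in all parameters. We do not know whether logarithmically many probes suffice to estimate *every* weight. The dependence on $\epsilon$, $q$ and $d$ in Theorems 5(b) and 6 is probably far from optimal. The running time of ML is a large polynomial, and we have run no experiments. Hidden routers would require further assumptions, as the example in Section 2 shows.

## A Bounds for the curvature of network reliability

We prove Theorem 2 by comparing the mesh with triangles. The triangle for a pair $B$ is obtained by merging all of $A\setminus B$ into one node.

Write $X\succeq Y$ if $X-Y$ is positive semidefinite, and $z^{\otimes2}=zz^{\mathsf T}$. Let $\mathbf 1_b$ be the unit vector of the pair $b$. For a smooth positive function $g$, define

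$$Q[g]=-g\,\nabla^2\ln g=\frac{(\nabla g)^{\otimes2}}g-\nabla^2g.$$

We have $Q[g]\mathbf 1_b=(\partial_bg)\nabla g/g-\nabla\partial_bg$. If $\partial_bg>0$, direct differentiation gives

$$\partial_bQ[g]=Q[\partial_bg]-\frac{(Q[g]\mathbf 1_b)^{\otimes2}}{\partial_bg}.\tag{5}$$

Fix $A\ni s$, let $E$ be the set of pairs inside $A$, and let $\mathcal M$ be a matching inside $A$. To keep all denominators positive we use random-cluster weights [7], with a parameter $0<\rho\le1$.

For $F\subseteq E$, let $k(F)$ be the number of components of $(A,F)$. For $B\in\mathcal M$, let $k_B(F)$ be the number of components after $A\setminus B$ is merged into one node. Let $E_B$ be the set of pairs in $E$ that meet $B$. With $z_S=\prod_{b\in S}(e^{w_b}-1)$, define

$$f^F=\sum_{S\subseteq E}\rho^{k(S\cup F)-1}z_S,\qquad h_B^F=\sum_{S\subseteq E_B}\rho^{k_B(S\cup F)-1}z_S,$$

$$r_B^F=\sum_{S\subseteq E\setminus E_B}\mathbb 1\big[S\cup(F\setminus E_B)\text{ connects }A\setminus B\big]\,z_S.$$

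Write $F+b$ for $F\cup\{b\}$. These functions have four properties.

- $\partial_bf^F=f^{F+b}$.
- For $b\in E_B$: $\partial_bh_B^F=h_B^{F+b}$, while $\partial_br_B^F=0$ and $r_B^{F+b}=r_B^F$.
- For $b\notin E_B$: $\partial_br_B^F=r_B^{F+b}$, while $\partial_bh_B^F=0$ and $h_B^{F+b}=h_B^F$.
- $r_B^Fh_B^F\le f^F$ for $w\ge0$.

For the derivative rules, write the sum as $g_0+(e^{w_b}-1)g_1$. Differentiating it and adding $b$ to $F$ both produce $e^{w_b}g_1$. The last property holds because the terms of $r_B^Fh_B^F$ are distinct terms of $f^F$.

**Lemma 8** *For all $F\subseteq E$ and $w\ge0$,*

$$Q[f^F]\succeq\frac12\sum_{B\in\mathcal M}r_B^F\,Q[h_B^F].$$

**Proof:** Put $Q^F=Q[f^F]$, $U_B^F=r_B^FQ[h_B^F]$, $U^F=\frac12\sum_BU_B^F$ and $X^F=Q^F-U^F$.

*Step 1: the claim holds at $w=0$.* Given $\Delta$, let $\sigma_{ij}$ be the sum of $\Delta_b$ over pairs joining components $i$ and $j$ of $(A,F)$. At $w=0$ we have $f^{F+b}f^{F+b'}=f^Ff^{F+b+b'}$, unless $b$ and $b'$ join the same two distinct components. It follows that

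$$\Delta^{\mathsf T}Q^F\Delta=\rho^{k(F)-1}(\rho^{-2}-\rho^{-1})\sum_{i<j}\sigma_{ij}^2\ge0.$$

At $w=0$ we also have $r_B^F=0$, unless $F\setminus E_B$ connects $A\setminus B$. In that case $r_B^F=e^{w(A\setminus B)}$ and $f^F=r_B^Fh_B^F$ identically, so $U_B^F=Q^F$.

If this case occurs for at most one $B$, then $X^F\succeq Q^F/2\succeq0$. If it occurs for two different pairs, their complements cover $A$ and share the node $s$. Then $F$ connects $A$, so $Q^F=0$ and $X^F=0$.

*Step 2: a differential inequality.* We claim that for all $b$ and $B$,

$$\partial_bU_B^F\preceq U_B^{F+b}-\frac{(U_B^F\mathbf 1_b)^{\otimes2}}{f^{F+b}}.\tag{6}$$

If $b\notin E_B$, then $U_B^F\mathbf 1_b=0$ and equality holds. If $b\in E_B$, apply (5) to $h_B^F$ and multiply by $r_B^F$. Then use $r_B^F/h_B^{F+b}\ge(r_B^F)^2/f^{F+b}$, which follows from the fourth property.

A pair $b$ meets at most two members of $\mathcal M$. Since $(\frac{x+y}2)^{\otimes2}\preceq\frac12(x^{\otimes2}+y^{\otimes2})$, inequality (6) also holds with $U$ in place of $U_B$. Subtracting it from (5) for $f^F$ gives

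$$\partial_bX^F\succeq X^{F+b}-\frac{(Q^F\mathbf 1_b)^{\otimes2}-(U^F\mathbf 1_b)^{\otimes2}}{f^{F+b}}=X^{F+b}-X^FJ_b-J_b^{\mathsf T}X^F,$$

where $J_b=\mathbf 1_b\mathbf 1_b^{\mathsf T}(Q^F+U^F)/(2f^{F+b})$.

*Step 3: induction.* Assume the lemma for all proper supersets of $F$. This assumption is vacuous when $F=E$. Fix $w\ge0$ and put $X(t)=X^F(tw)$ for $0\le t\le1$.

Multiply the last inequality by $w_b$ and sum over $b$. The terms $X^{F+b}$ with $b\notin F$ are positive semidefinite, and those with $b\in F$ equal $X^F$. Hence

$$X'(t)\succeq-X(t)J(t)-J(t)^{\mathsf T}X(t),\qquad J(t)=\sum_bw_bJ_b(tw)-\frac12\sum_{b\in F}w_b\,\mathrm{Id}.$$

The matrix $J(t)$ is continuous because $\rho>0$. Let $Y$ solve the linear equation $Y'=JY$ with $Y(0)=\mathrm{Id}$. Then $Y(t)$ is invertible and $(Y^{\mathsf T}XY)'\succeq0$. Step 1 gives $X(0)\succeq0$, so $X(1)\succeq0$. ■

For strictly positive $w$, let $\rho\to0$. Then $f^\emptyset$ and its derivatives converge to those of $f_A>0$. Taking $\mathcal M=\emptyset$ shows that $\ln f_A$ is concave.

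In particular, this applies to a triangle with weights $t_1,t_2,t_3$. For the triangle, $f_A$ is

$$H(t)=x_1x_2x_3-x_1-x_2-x_3+2,\qquad x_i=e^{t_i}.$$

**Lemma 9** *For $t_1,t_2,t_3>0$ and $\Delta\in\mathbb R^3$,*

$$\Delta^{\mathsf T}Q[H]\Delta\ge(1-e^{-t_1-t_2})\,\Delta_3^2.$$

**Proof:** Put $p_i=1-1/x_i$, $p=1-e^{-t_1-t_2}$ and $G=x_1x_2x_3$. Define

$$\Theta=2+\frac1G-\sum_i\frac1{x_i}=p_1p_2+p_3p,\qquad\tau=\frac{p_3}\Theta,\qquad\mu=\frac12-\tau,$$

$$y=\left(-\frac\tau{x_1}-\mu,\ -\frac\tau{x_2}-\mu,\ \frac{1-\tau}{x_3}-\mu\right),\qquad\sigma=y_1+y_2+y_3.$$

We show that $Q[H]y=(0,0,1)^{\mathsf T}$. First, $\sigma+\mu=\tau(\Theta-1/G)-p_3=-\tau/G$. Since $\partial_iH=G-x_i$,

$$\nabla H\cdot y+\mu H=G(\sigma+\mu)-\sum_ix_i(y_i+\mu)+2\mu=-\tau-(1-3\tau)+(1-2\tau)=0.$$

Since $(\nabla^2H\,y)_i=G\sigma-x_iy_i$, it follows that

$$(Q[H]y)_i=-\mu(G-x_i)-G\sigma+x_iy_i=\tau+x_i(y_i+\mu).$$

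This equals $0,0,1$ for $i=1,2,3$.

As $Q[H]\succeq0$, the Cauchy–Schwarz inequality gives

$$\Delta_3^2=(y^{\mathsf T}Q[H]\Delta)^2\le y_3\,\Delta^{\mathsf T}Q[H]\Delta.$$

Finally, $y_3=\frac12-p_3+p_3^2/\Theta\le\frac12+p_3(1/p-1)\le1/p$. ■

**Proof of Theorem 2:** By (1), $\ln P_w(A)$ and $\ln f_A(w)$ differ by a linear function. This gives concavity for strictly positive $w$.

For (4), discard the pairs of $\mathcal M$ not contained in $A$. Take $F=\emptyset$ and let $\rho\to0$ in Lemma 8. For $B=\{u,v\}$ we have $r_B^\emptyset=f_{A\setminus B}$, and $h_B^\emptyset$ converges with its derivatives to

$$H\big(w(\{u\},A\setminus B),\ w(\{v\},A\setminus B),\ w_B\big).$$

The three arguments are linear in $w$. Apply Lemma 9 and divide by $f_A$ to obtain (4). Log-concavity extends by continuity to all $w\ge0$, and (4) extends to those $w$ with $f_A(w)>0$. ■

## B Some useful lemmas

The first lemma shows that the curvature in (4) is rarely small when many pairs of the matching are reached.

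**Lemma 10** *Let $w\in\mathcal W_\Lambda$, and let $\mathcal M$ be a matching with $p_B\ge\eta>0$ for all $B\in\mathcal M$. Then*

$$\mathbb E_w\exp\left(\frac\eta2e^{-2\Lambda}\,T_{\mathcal M}(C)-\eta e^{2\Lambda}\sum_{B\in\mathcal M}\kappa_B(C,w)\right)\le1.$$

**Proof:** Call $B$ *pendant* if $B\subseteq C$, the pair $B$ is open, and exactly one other open pair meets $B$. Let $I_B$ be the indicator of this event.

Explore from $s$, revealing one at a time the pairs that have a reached endpoint. When a node of some $B\in\mathcal M$ is reached and neither node of $B$ was reached before, immediately run a *trial*. Reveal $B$, and then the remaining unrevealed pairs that meet $B$. The trial fails, and stops, as soon as $B$ is found closed or another pair is found open. If that open pair starts the trial of another member of $\mathcal M$, run that trial next.

There are exactly $T_{\mathcal M}(C)$ trials. When the trial of $B$ starts, $B$ is unrevealed. All revealed pairs meeting $B$ are closed, except the one by which it was entered. Given the past, the trial therefore succeeds with probability at least $p_Be^{-2\Lambda}$, and success makes $B$ pendant.

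Let $\chi_B\le I_B$ indicate success. Since $\eta/p_B\le1$,

$$\mathbb E\big[e^{-\eta\chi_B/p_B}\mid\text{past}\big]\le1-p_Be^{-2\Lambda}\frac{\eta}{2p_B}\le\exp\left(-\frac\eta2e^{-2\Lambda}\right).$$

The product of the factors $\exp(\frac\eta2e^{-2\Lambda}-\eta\chi_B/p_B)$ over successive trials is thus a supermartingale. Consequently,

$$\mathbb E\exp\left(\frac\eta2e^{-2\Lambda}T_{\mathcal M}(C)-\sum_B\frac{\eta I_B}{p_B}\right)\le1.\tag{7}$$

Given $C=A$, a set $S$ connecting $A$ is the set of open pairs inside $A$ with probability $z_S/f_A$. If $B$ is pendant, then $A\setminus B$ is connected without it. Hence, for $B\subset A$,

$$\mathbb E[I_B\mid C=A]\le\frac{f_{A\setminus B}}{f_A}(e^{w_B}-1)\big(e^{w(B,A\setminus B)}-1\big)\le p_Be^{2\Lambda}\kappa_B(A,w).$$

For $B\not\subset A$, both $I_B$ and $\kappa_B$ vanish. Apply Jensen's inequality to (7), conditionally on $C$. ■

The second lemma replaces any mesh by one with a short description and nearly the same likelihood.

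**Lemma 11** *Let $\Lambda=\lambda+3$, $0<\phi\le e^{-4\Lambda}$, $\ell=\ln(en/\phi)$ and $K=\lceil4\Lambda\ell^3/\phi^4\rceil$. There is a set $\mathcal N\subseteq\mathcal W_\Lambda$ with $|\mathcal N|\le e^{2\ell K\Lambda n}$ that has the following property. For all observations and every $\hat w\in\mathcal W_{\lambda+1}$, some $\tilde w\in\mathcal N$ satisfies*

$$\|\tilde w-\hat w\|_\infty\le2\phi,\qquad L(\tilde w)\ge L(\hat w)-3\phi mn.$$

**Proof:** Take the vectors in $\mathcal W_{\lambda+2}$ whose coordinates are multiples of $1/K$, and add $\phi/n$ to every coordinate. Let $\mathcal N$ be the resulting set. Each element is specified by a multiset of at most $K\Lambda n$ pairs, so $|\mathcal N|\le(n^2+1)^{K\Lambda n}\le e^{2\ell K\Lambda n}$.

Round each $\hat w_b$ to a neighbouring multiple of $1/K$, independently and without bias, and add $\phi/n$. Call the result $W$, and put $\bar w=\mathbb EW$. Then $\|W-\hat w\|_\infty\le2\phi$ and $\mathrm{Var}(W_b)\le\hat w_b/K$. By (2), $L(\bar w)\ge L(\hat w)-\phi mn$.

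*Second derivatives.* Fix an observed set $A$ of size $a$, a pair $b=\{x,y\}\subseteq A$, and any weights that are all at least $\phi/n$. Let $Z_j$ be the probability that the open pairs inside $A$ form exactly two components, with $x$ in one of size $j$ and $y$ in the other.

In such a configuration, opening any one of the $j(a-j)$ crossing pairs gives a connected configuration. It also multiplies the probability by at least $\phi/n$. For fixed $j$, each connected configuration arises at most once, because the bridges separating $x$ from $y$ have strictly nested $x$-sides. Thus $Z_j\,j(a-j)\phi/n\le\mathrm{Rel}_A$, and

$$R_b:=\frac{\partial_bf_A}{f_A}=1+\sum_{j=1}^{a-1}\frac{Z_j}{\mathrm{Rel}_A}\le1+\frac{2n\ell}{\phi a}\le\frac{4n\ell}{\phi a}.$$

Since $\partial_b^2f_A=\partial_bf_A$, we have $|\partial_b^2\ln f_A|=R_b^2-R_b\le R_b^2$.

*The expected loss.* Round one coordinate at a time and use Taylor's theorem. Since $\hat w(A)\le\Lambda a/2$,

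$$\ln P_{\bar w}(A)-\mathbb E\ln P_W(A)\le\frac12\cdot\frac{\Lambda a}{2K}\left(\frac{4n\ell}{\phi a}\right)^2\le\frac{\phi^2n^2}{a\ell}.$$

The same difference is at most $a\ell$. Indeed, the linear terms cancel in expectation, and $(\phi/2n)^{a-1}\le\mathrm{Rel}_A\le1$. The smaller of the two bounds is at most their geometric mean, which is $\phi n$. Summing over the probes gives

$$\mathbb EL(W)\ge L(\hat w)-2\phi mn.$$

*The loads.* By Bernstein's inequality, rounding raises a given load by more than 1 with probability at most $e^{-K/(2\Lambda)}$. Hence

$$\xi:=\Pr(W\notin\mathcal N)\le(n+1)e^{-K/(2\Lambda)}\le\phi e^{-2\ell}.$$

We have $L\le0$ and $|\mathbb EL(W)|\le mn(\ell+\Lambda)\le2\ell mn$. Therefore

$$\mathbb E[L(W)\mid W\in\mathcal N]\ge\frac{\mathbb EL(W)}{1-\xi}\ge\mathbb EL(W)-4\xi\ell mn\ge L(\hat w)-3\phi mn.$$

Some outcome of $W$ in $\mathcal N$ has at least this log-likelihood, and we take it as $\tilde w$. ■
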